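# A Short Proof of the Central Limit Theorem for Conditional Fréchet Variances

Claude

*Autonomous unpublished manuscript*

### With Applications to Testing for Jumps

**Abstract.** The jump test of Van Dijcke (2025) for metric-space valued outcomes rests on a central limit theorem for a two-stage local estimator of the conditional Fréchet variance. The existing proof goes through convergence rates for the first-stage Fréchet mean. This article gives a shorter, self-contained proof that does not use those rates. I show that the sample excess risk lies between one half and three halves of the population excess risk, up to a uniform remainder. Applying this inequality once at each bandwidth removes the first stage. The proof dispenses with one curvature condition and one bandwidth condition of the original theorem, and relaxes others. The null distribution and power of the test follow from the same inequality.

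## 1 Introduction

Inference on a regression function with values in a metric space often proceeds through its Fréchet variance, which is a real number even when the outcomes are networks or distributions. Van Dijcke (2025), henceforth VD, builds a test for jumps on this observation. On each side of a cutoff, one minimizes a local linear criterion $\hat L_{h_m}$ with bandwidth $h_m$ to obtain an estimate $\hat l$ of the conditional Fréchet mean $m$. One then estimates the variance by $\hat V=\hat L_h(\hat l)$, with a second bandwidth $h$. The main theorem of VD, Theorem 3.1 there, states that the studentized $\hat V$ is asymptotically normal. The difficulty is to show that replacing $\hat l$ by $m$ changes $\hat V$ by only $o_p((nh)^{-1/2})$.

VD's proof, the only one I know of, bounds this change by a multiple of $d(\hat l,m)$. It must therefore show that the distance itself is $o_p((nh)^{-1/2})$. Following Petersen and Müller (2019), it introduces the minimizer of a smoothed population criterion and runs two peeling arguments, one for the bias and one for the stochastic error. The second relies on a separate consistency lemma and a bracketing inequality. A further, bivariate central limit theorem and the delta method then handle the studentization.

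This article works with the excess risk $R(\omega)$, the amount by which the population criterion at $\omega$ exceeds its minimum. For a bandwidth $t$, I prove that

$$
\big|\hat L_t(\omega)-\hat L_t(m)-R(\omega)\big|\le \tfrac12R(\omega)+r_t\qquad\text{for all }\omega, \tag{1}
$$

where $r_t$ does not depend on $\omega$ and is $o_p((nh)^{-1/2})$ at both bandwidths. Since $\hat l$ minimizes $\hat L_{h_m}$, taking $t=h_m$ gives $R(\hat l)\le 2r_{h_m}$. Taking $t=h$ then gives $|\hat V-\hat L_h(m)|\le 3r_{h_m}+r_h$. What remains, $\hat L_h(m)$, is a scalar weighted average. The only probabilistic tools I quote are the inequalities of Markov, Chebyshev, and Jensen, Hoeffding's lemma, and the Lindeberg theorem.

The argument draws on two strands of the literature. First, the approximation of a sample minimum by the sample criterion at the true minimizer is classical in stochastic programming (Shapiro, 1991); see also Wang and Zhang (2025) on covariate-weighted problems. Dubey and Müller (2019) establish it for the unconditional Fréchet variance, and Bhattacharjee et al. (2026) for global Fréchet regression. These results evaluate the same criterion that is minimized, whereas here the two criteria differ. For scalar outcomes, Fan and Yao (1998) showed that the first stage of a variance estimator has only a second-order effect. Cai et al. (2026) exploit a similar effect in metric spaces through sample splitting and a quadratic upper bound on the excess risk. Neither device is needed below.

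Second, inequalities of the form (1) come from learning theory (Bartlett and Mendelson, 2006), as does the idea of offsetting an empirical process by a multiple of the risk (Liang et al., 2015). To prove (1), I use the chaining argument of Dudley (1967) and the discretization behind the uniform law of Ranga Rao (1962), both written out in full. My contribution is the observation that a crude remainder in (1), which requires no peeling, is enough for the two-bandwidth problem with signed weights.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Setup and Motivation

Let $Y$ take values in a bounded metric space $(\Omega,d)$. Let $X$ be a real covariate with density $f_X$ near a cutoff $c$.

### 2.1 Conditional Fréchet Means and Variances

The one-sided population criteria, means, and variances are

$$
M_\pm(\omega)=\lim_{x\to c^\pm}E[d^2(Y,\omega)\mid X=x],\qquad m_\pm=\operatorname*{argmin}_{\omega\in\Omega}M_\pm(\omega),\qquad V_\pm=M_\pm(m_\pm).
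$$

Under the assumptions below, the limit is uniform in $\omega$; see (A.1). Hence $V_\pm$ is also the one-sided limit of the conditional Fréchet variance, which is how VD defines it. Write

$$
R_\pm(\omega)=M_\pm(\omega)-V_\pm,\qquad \sigma_\pm^2=\lim_{x\to c^\pm}\operatorname{var}\big(d^2(Y,m_\pm)\mid X=x\big).
$$

### 2.2 One-Sided Local Fréchet Regression

For a kernel $K$, let $K_+(u)=K(u)1(u\ge0)$ and $K_-(u)=K(u)1(u<0)$. At bandwidth $t$, with $u_i=(X_i-c)/t$, the local linear weights are

$$
w_{\pm,i}(t)=\frac{K_\pm(u_i)\,(\hat\mu_{\pm,2}-\hat\mu_{\pm,1}u_i)}{nt\,(\hat\mu_{\pm,0}\hat\mu_{\pm,2}-\hat\mu_{\pm,1}^2)},\qquad \hat\mu_{\pm,j}=\frac1{nt}\sum_{i=1}^nK_\pm(u_i)u_i^j. \tag{2}
$$

They equal $s_{\pm,in}(c,t)/n$ in VD's notation, and they can be negative. Put

$$
\hat L_{\pm,t}(\omega)=\sum_{i=1}^n w_{\pm,i}(t)\,d^2(Y_i,\omega).
$$

The estimators are

$$
\hat l_\pm\in\operatorname*{argmin}_{\omega\in\Omega}\hat L_{\pm,h_m}(\omega),\qquad \hat V_\pm=\hat L_{\pm,h}(\hat l_\pm),\qquad \hat\sigma_\pm^2=\sum_{i=1}^nw_{\pm,i}(h)\,d^4(Y_i,\hat l_\pm)-\hat V_\pm^2 .
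$$

For a symmetric kernel, the two sides share the variance constant

$$
S=S_+=S_-=\frac{\int_0^\infty(\kappa_2-\kappa_1u)^2K^2(u)\,du}{(\kappa_0\kappa_2-\kappa_1^2)^2},\qquad \kappa_j=\int_0^\infty u^jK(u)\,du .
$$

**Example 2.1** (Scalar outcomes). Let $\Omega=[0,1]$, fix a side, and put $\bar Y_t=\sum_iw_i(t)Y_i$. Then $R(\omega)=(\omega-m)^2$ and

$$
\hat L_t(\omega)-\hat L_t(m)-R(\omega)=-2(\omega-m)(\bar Y_t-m).
$$

Thus (1) holds with $r_t=2(\bar Y_t-m)^2$. The identity has no analogue in a general metric space, but inequality (1) survives with a larger remainder.

### 2.3 Pooled Estimators and the Jump Test

The pooled variance and its estimator are

$$
V_p=\inf_{\omega}\tfrac12\{M_+(\omega)+M_-(\omega)\},\qquad \hat V_p=\inf_\omega\tfrac12\{\hat L_{+,h}(\omega)+\hat L_{-,h}(\omega)\}.
$$

Given an estimator $\hat f_X(c)$, let $\hat D=S(\hat\sigma_+^2+\hat\sigma_-^2)/\hat f_X(c)$. VD's test statistics are

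$$
F_n=\hat V_p-\tfrac12(\hat V_++\hat V_-),\qquad U_n=\frac{(\hat V_+-\hat V_-)^2}{\hat D},\qquad T_n=nh\Big(U_n+\frac{F_n^2}{\hat D}\Big).
$$

Removing the hats from $\hat D$, $F_n$, and $U_n$ defines $D$, $F_{pop}$, and $U_{pop}$. A statistic may be given any value when a denominator or variance estimate is not positive, since the probability of this event will tend to zero.

## 3 Main Results

### 3.1 Assumptions

**L1** (Sampling). The pairs $(Y_i,X_i)$ are independent copies of $(Y,X)$. The law $F_Y$ of $Y$ is a Borel measure carried by a separable subset of $\Omega$.

**L2** (Densities). There is an $\varepsilon>0$ with the following properties.

(a) On $(c-\varepsilon,c+\varepsilon)$, the density $f_X$ is $C^2$ and bounded away from zero, and $f_X,f_X',f_X''$ are bounded.

(b) On each of $(c-\varepsilon,c)$ and $(c,c+\varepsilon)$, the conditional density $g_y$ of $X$ given $Y=y$ is $C^2$, and $g_y,g_y',g_y''$ are bounded uniformly in $y$.

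**L3** (Existence and Nondegeneracy). The minimizers $m_\pm$ and measurable minimizers $\hat l_\pm$ exist, and $\sigma_\pm^2>0$.

**L4** (Curvature). For some $\lambda>0$ and $\beta>1$, one has $R_\pm(\omega)\ge\lambda\,d(\omega,m_\pm)^\beta$ for all $\omega\in\Omega$.

These assumptions spell out two conventions that VD leaves implicit. Positivity of $\sigma_\pm^2$ is needed to studentize. Separable support is the usual convention for random elements, and a Borel law can violate it only if real-valued measurable cardinals exist (Marczewski and Sikorski, 1948).

The remaining conditions follow from VD's. Assumption L2 follows after shrinking $\varepsilon$; I state (b) for each side separately so that the conditional law of $Y$ can jump. Assumption L4 holds with $\beta$ equal to VD's $\beta_1$. Indeed, VD's L4(i) gives the inequality near $m_\pm$. Elsewhere, VD's L3 bounds $R_\pm$ away from zero, and $d$ is bounded. I do not use VD's second curvature condition, the uniqueness or separation of the sample and smoothed minimizers, or any condition on the pooled mean.

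**K1** (Kernel). $K$ is a symmetric, continuous, compactly supported probability density.

**K2** (Bandwidth). $nh\to\infty$, $\;nh^5\to0$, $\;h=O(h_m)$, and $nh\,h_m^{4\beta/(\beta-1)}\to0$.

VD requires power-law bandwidths with $nh\to\infty$, $nh^5\to0$, $h=o(h_m)$, and $nh\,h_m^{4/(\beta-1)}\to0$, together with a condition involving a second curvature exponent. These imply K2. For $\beta=2$, the requirement $nh\,h_m^4\to0$ is relaxed to $nh\,h_m^8\to0$. The choice $h_m=h$ also becomes admissible.

Let $N(u,A)$ be the number of balls of radius $u$ needed to cover $A\subseteq\Omega$, and let $B_\eta(\omega)$ be the ball of radius $\eta$ around $\omega$.

**T1** (Local Entropy). For some $\eta>0$, $\;\int_0^\eta\sqrt{1+\log N(u,B_\eta(m_\pm))}\,du<\infty$.

**T2** (Global Entropy). $\int_0^1\sqrt{1+\log N(u,\Omega)}\,du<\infty$.

The integral in T1 is $\eta J(\eta,m_\pm)$ in VD's notation, so T1 follows from VD's condition $\delta J(\delta,m_\pm)\to0$. VD's rate argument absorbs $J(\delta,m_\pm)$ into a constant, whereas the proof below allows it to diverge as $\delta\to0$. Only Theorem 3.4 uses T2.

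### 3.2 Central Limit Theorem for Conditional Fréchet Variance

**Theorem 3.1.** *Suppose L1–L4, K1, K2, and T1 hold, and $\hat f_X(c)\to_p f_X(c)$. Then $\hat\sigma_\pm^2\to_p\sigma_\pm^2$ and*

$$
\frac{\sqrt{nh}\,(\hat V_\pm-V_\pm)}{\hat\sigma_\pm\sqrt{S/\hat f_X(c)}}\xrightarrow{d}N(0,1).
$$

*The two statistics converge jointly, and their limits are independent.*

This contains Theorem 3.1 of VD. The idea behind (1) is that the term $\frac12R(\omega)$ absorbs most of the error. At a fixed distance from $m$, the excess risk is bounded below, so a law of large numbers suffices. Close to $m$, the entropy condition makes the noise a small multiple of $(nt)^{-1/2}$. The bias is of order $t^2d(\omega,m)$, and curvature absorbs it up to a term of order $t^{2\beta/(\beta-1)}$.

### 3.3 Asymptotic Distribution of the Test

The next result contains Propositions 3.2 and 3.3 and Corollary 3.4 of VD.

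**Corollary 3.2.** *Under the assumptions of Theorem 3.1:*

*(a) If $m_+=m_-$, then $\sqrt{nh}\,F_n\to_p0$.*

*(b) If $V_+=V_-$, then $nh\,U_n\xrightarrow{d}\chi_1^2$.*

*(c) If both equalities hold, then $T_n\xrightarrow{d}\chi_1^2$.*

Part (a) needs no analysis of the pooled mean, because (1) bounds the pooled criterion from below on all of $\Omega$.

### 3.4 Consistency of the Test

The last two results correspond to Proposition 3.5 and Theorem 3.6 of VD.

**Proposition 3.3.** *Under the assumptions of Theorem 3.1, $F_n\to_pF_{pop}\ge0$ and $U_n\to_pU_{pop}\ge0$. Moreover, $F_{pop}=0$ exactly when $m_+=m_-$, and $U_{pop}=0$ exactly when $V_+=V_-$.*

Let $\mathcal P$ be a class of laws that satisfy L1–L4 with common constants, including a common positive lower bound on $\sigma_\pm^2$. Let $\chi^2_{1,\alpha}$ be the upper $\alpha$-quantile of $\chi_1^2$.

**Theorem 3.4.** *Suppose K1, K2, and T2 hold, and $\hat f_X(c)$ is consistent uniformly over $\mathcal P$. For each $\alpha\in(0,1)$, $P(T_n>\chi^2_{1,\alpha})\to1$ uniformly over the laws in $\mathcal P$ that satisfy either*

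*(a) $F_{pop}\ge a_n$, where $\sqrt{nh}\,a_n\to\infty$, or*

*(b) $U_{pop}\ge b_n$, where $nh\,b_n\to\infty$.*

VD's proof also treats the constants as common to the class, although the statement does not say so. Some such restriction is unavoidable. Without it, for each $n$ one could create a jump by altering a null law on an interval so short that the sample is unlikely to meet it.

## 4 Conclusion

The central limit theorem for the conditional Fréchet variance requires only that the first-stage estimate have small excess risk. Inequality (1) supplies this bound and carries it from one bandwidth to the other. Sharp convergence rates for local Fréchet means remain of interest for estimation, but the size and power results for the jump test do not depend on them.

## References

Bartlett, P. L. and Mendelson, S. (2006). Empirical minimization. *Probability Theory and Related Fields*, 135:311–334.

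Bhattacharjee, S., Raha, S., and Bandyopadhyay, D. (2026). Supervised homogeneity testing for random objects: Mean-variance, residual, and angle-based geometric methods. arXiv:2612.05062.

Cai, L., Guo, X., and Hu, Q. (2026). MATCH: Multiplier-assisted tests for conditional hypotheses in non-Euclidean data. arXiv:2607.02295.

Dubey, P. and Müller, H.-G. (2019). Fréchet analysis of variance for random objects. *Biometrika*, 106:803–821.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman & Hall.

Fan, J. and Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika*, 85:645–660.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

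Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory*. arXiv:1502.06134.

Marczewski, E. and Sikorski, R. (1948). Measures in non-separable metric spaces. *Colloquium Mathematicum*, 1:133–139.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Annals of Statistics*, 47:691–719.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics*, 33:659–680.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30:169–186.

Van Dijcke, D. (2025). A test for jumps in metric-space conditional means. arXiv:2507.04560.

Wang, Y. and Zhang, X. (2025). Statistical inference for weighted sample average approximation in contextual stochastic optimization. Preprint.

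---

# Supplement

## A Proofs

Translate $X$ and rescale $d$ so that $c=0$ and $\operatorname{diam}(\Omega)\le1$. I treat the right side and drop the subscript $+$; reflecting $X$ gives the left side. The letter $C$ denotes a constant that depends only on $K$ and the constants in L2 and L4, and $\|\cdot\|$ is the supremum norm. Statements about suprema over $\Omega$ may be read in outer probability.

Put $\phi_\omega(y)=d^2(y,\omega)$. This function takes values in $[0,1]$ and is 2-Lipschitz in each of $y$ and $\omega$.

### A.1 One-Sided Local Fréchet Convergence Results

By Bayes' formula, the law $P_x$ of $Y$ given $X=x\in(0,\varepsilon)$ has density $q_y(x)=g_y(x)/f_X(x)$ with respect to $F_Y$. By L2, $q_y$ and its first two derivatives are uniformly bounded. Let $P_0$ and $\dot P$ be the measures with densities $q_y(0^+)$ and $q_y'(0^+)$, and write $P_x\phi=\int\phi\,dP_x$. For bounded measurable $\phi$, these bounds and Taylor's theorem give

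$$
P_x\le CF_Y,\qquad |P_x\phi-P_0\phi|\le Cx\|\phi\|,\qquad |P_x\phi-P_0\phi-x\dot P\phi|\le Cx^2\|\phi\|. \tag{A.1}
$$

In particular, $M(\omega)=P_0\phi_\omega$.

Throughout this subsection, $t\to0$ and $nt\to\infty$. By K2, this covers both $t=h$ and $t=h_m$. Write $w_i=w_i(t)$. The first lemma records standard facts about local linear weights (Fan and Gijbels, 1996).

**Lemma A.1.** *Under L1, L2, and K1, $nt\sum_iw_i^2\to_pS/f_X(0)$. On events determined by the covariates and having probability tending to one,*

$$
\sum_iw_i=1,\qquad\sum_iw_iX_i=0,\qquad |w_i|\le\frac{C}{nt}1(0<X_i\le Ct),\qquad\sum_i|w_i|\le C .
$$

*Proof.* Let $\psi$ be bounded, measurable, and compactly supported. Then $(nt)^{-1}\sum_i\psi(X_i/t)$ has mean $f_X(0)\int\psi+O(t)$ and variance $O(1/(nt))$, so it equals $f_X(0)\int\psi+o_p(1)$.

Hence $\hat\mu_j=f_X(0)\kappa_j+o_p(1)$, where $\kappa_0\kappa_2>\kappa_1^2$ by the Cauchy–Schwarz inequality. The two identities and the bound on $|w_i|$ can now be read off (2), since almost surely no $X_i$ equals zero. Taking $\psi$ to be the indicator of $[0,C]$ bounds $\sum_i|w_i|$. Expanding the square in $nt\sum_iw_i^2$ and taking $\psi(u)=K_+^2(u)u^j$ for $j=0,1,2$ gives the limit. ∎

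From now on I work on these events and write $E_X$ for expectation given the covariates. Define

$$
Z_t\phi=\sum_{i=1}^nw_i\{\phi(Y_i)-P_{X_i}\phi\}.
$$

Given the covariates, its terms are independent and centered, and $\sum_iw_i^2\le C/(nt)$. Together with (A.1) and Lemma A.1, this yields

$$
\Big|\sum_iw_i\phi(Y_i)-P_0\phi-Z_t\phi\Big|\le Ct^2\|\phi\|,\qquad E_X|Z_t\phi|\le\frac{C\|\phi\|}{\sqrt{nt}}. \tag{A.2}
$$

I also use the usual bound for a finite maximum. Suppose each of $W_1,\dots,W_N$ is a sum of independent centered terms, the $i$th bounded in absolute value by $c_i$, and put $v=\sum_ic_i^2$. Hoeffding's (1963) lemma gives $Ee^{\pm sW_l}\le e^{s^2v/2}$. By Jensen's inequality, $\exp(sE\max_l|W_l|)\le2Ne^{s^2v/2}$. Optimizing over $s>0$ gives

$$
E\max_l|W_l|\le\sqrt{2v\log(2N)}. \tag{A.3}
$$

**Lemma A.2.** *Under L1–L4, K1, and T1, inequality (1) holds on the events of Lemma A.1, with*

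$$
0\le r_t=o_p\big((nt)^{-1/2}\big)+O\big(t^{2\beta/(\beta-1)}\big).
$$

*Proof.* Put $G(\omega)=Z_t(\phi_\omega-\phi_m)$. By (A.2), the left side of (1) is at most $|G(\omega)|+Ct^2d(\omega,m)$. By L4, the second term is at most $R(\omega)/4$ unless $d(\omega,m)^{\beta-1}<4Ct^2/\lambda$. In that case it is $O(t^{2\beta/(\beta-1)})$. Thus (1) holds with

$$
r_t=\zeta_t+Ct^{2\beta/(\beta-1)},\qquad \zeta_t=\sup_{\omega\in\Omega}\big\{|G(\omega)|-\tfrac14R(\omega)\big\}\ge0. \tag{A.4}
$$

It remains to show that $\sqrt{nt}\,\zeta_t\to_p0$.

*Away from $m$.* Fix $\delta>0$. By L1 and dominated convergence, there are points $y_1,\dots,y_N$ such that $\rho(y)=\min_ld(y,y_l)$ satisfies $E\rho(Y)\le\delta$. Partition $\Omega$ into Borel cells $\Omega_l$ according to the nearest $y_l$, breaking ties by index. Each $\phi_\omega$ is within $2\rho$ of $\sum_l\phi_\omega(y_l)1_{\Omega_l}$, so

$$
\sup_\omega|Z_t\phi_\omega|\le\sum_{l=1}^N|Z_t1_{\Omega_l}|+2\sum_i|w_i|\{\rho(Y_i)+P_{X_i}\rho\}.
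$$

By (A.1) and (A.2), the right side has conditional mean at most $CN(nt)^{-1/2}+C\delta$. Since $\delta$ is arbitrary, Markov's inequality gives

$$
\sup_\omega|Z_t\phi_\omega|\to_p0. \tag{A.5}
$$

Now fix $j$ with $2^{-j}<\eta$. If $d(\omega,m)>2^{-j}$, then $R(\omega)\ge\lambda2^{-j\beta}$. By (A.5), with probability tending to one, the expression in braces in (A.4) is negative for all such $\omega$.

*Near $m$.* Let $N_k=N(2^{-k},B_\eta(m))$. Let $A_k$ consist of $m$ and the centers of a minimal cover of $B_\eta(m)$ by balls of radius $2^{-k}$. Define

$$
\xi_k=\max\big\{|G(a)-G(b)|:\ a\in A_k,\ b\in A_{k+1},\ d(a,b)\le2^{1-k}\big\}.
$$

There are at most $4N_{k+1}^2$ pairs, and the $i$th term of $G(a)-G(b)$ is bounded by $2^{3-k}|w_i|$. By (A.3),

$$
\sqrt{nt}\,E_X\xi_k\le Ce_k,\qquad e_k=2^{-k}\sqrt{1+\log N_{k+1}} .
$$

Each $e_k$ is at most four times the part of the integral in T1 over $[2^{-k-2},2^{-k-1}]$. Hence $\sum_{k\ge j}e_k<\infty$.

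If $d(\omega,m)\le2^{-j}$, set $\omega_j=m$, and for $k>j$ choose $\omega_k\in A_k$ within $2^{-k}$ of $\omega$. Then $d(\omega_k,\omega_{k+1})\le2^{1-k}$. Since $G$ is continuous and $G(m)=0$, telescoping gives

$$
\sup_{d(\omega,m)\le2^{-j}}|G(\omega)|\le\sum_{k\ge j}\xi_k. \tag{A.6}
$$

Combining the two regions, $\zeta_t\le\sum_{k\ge j}\xi_k$ with probability tending to one. For every $\delta>0$, Markov's inequality then yields

$$
\limsup_{n\to\infty}P\big(\sqrt{nt}\,\zeta_t>\delta\big)\le\frac C\delta\sum_{k\ge j}e_k .
$$

Letting $j\to\infty$ completes the proof. ∎

### A.2 Proofs for the Jump Test

**Proof of Theorem 3.1.** Apply (1) at $\omega=\hat l$, first with $t=h_m$ and then with $t=h$. Since $\hat L_{h_m}(\hat l)\le\hat L_{h_m}(m)$,

$$
R(\hat l)\le2r_{h_m},\qquad|\hat V-\hat L_h(m)|\le\tfrac32R(\hat l)+r_h\le3r_{h_m}+r_h. \tag{A.7}
$$

By Lemma A.2 and K2, both $r_{h_m}$ and $r_h$ are $o_p((nh)^{-1/2})$. Using (A.2) and $nh^5\to0$,

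$$
\sqrt{nh}\,(\hat V-V)=\sqrt{nh}\,Z_h\phi_m+o_p(1).
$$

Given the covariates, the leading term is a sum of independent centered variables bounded by $C/\sqrt{nh}\to0$. By (A.1) and Lemma A.1, its conditional variance is

$$
nh\sum_iw_i(h)^2\{\sigma^2+O(h)\}\to_p\frac{S\sigma^2}{f_X(0)} .
$$

Lindeberg's theorem therefore applies conditionally, along any subsequence on which this variance and the indicators of the events in Lemma A.1 converge almost surely. Every subsequence contains such a subsequence. Hence the conditional characteristic function converges in probability to that of $N(0,S\sigma^2/f_X(0))$.

The two sides use disjoint observations, so their joint conditional characteristic function factors. Taking expectations gives joint convergence to independent normal limits.

Finally, L4 and (A.7) give $d(\hat l,m)\to_p0$. Since $\|\phi_{\hat l}^2-\phi_m^2\|\le4d(\hat l,m)$, Lemma A.1 and (A.2) give

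$$
\sum_iw_i(h)\phi_{\hat l}^2(Y_i)=P_0\phi_m^2+o_p(1).
$$

Thus $\hat\sigma^2\to_pP_0\phi_m^2-V^2=\sigma^2$, and Slutsky's lemma finishes the proof. ∎

**Proof of Corollary 3.2.** (a) Write $m=m_+=m_-$. Since $R_\pm\ge0$, inequality (1) gives $\hat L_{\pm,h}(\omega)\ge\hat L_{\pm,h}(m)-r_{\pm,h}$ for all $\omega$. Averaging over the two sides and taking the infimum,

$$
0\le\tfrac12\{\hat L_{+,h}(m)+\hat L_{-,h}(m)\}-\hat V_p\le\tfrac12(r_{+,h}+r_{-,h}).
$$

With (A.7), this gives $F_n=o_p((nh)^{-1/2})$.

(b) By Theorem 3.1, $\sqrt{nh}\,(\hat V_+-\hat V_-)\xrightarrow{d}N(0,D)$ and $\hat D\to_pD>0$.

(c) Combine (a) and (b). ∎

**Proof of Proposition 3.3.** By (A.2) and (A.5), $\sup_\omega|\hat L_{\pm,h}(\omega)-M_\pm(\omega)|\to_p0$, so $\hat V_p\to_pV_p$. Both limits now follow from Theorem 3.1.

Next, $F_{pop}=\frac12\inf_\omega\{R_+(\omega)+R_-(\omega)\}$, which vanishes if $m_+=m_-$. Every $\omega$ is at distance at least $d(m_+,m_-)/2$ from one of the two means, so L4 gives $F_{pop}\ge\frac\lambda2\{d(m_+,m_-)/2\}^\beta$. The claim about $U_{pop}$ is immediate from its definition. ∎

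**Proof of Theorem 3.4.** It suffices to show that $T_n\to_p\infty$ along an arbitrary sequence of laws in $\mathcal P$ satisfying (a) or (b). The mean and variance estimates in the proof of Lemma A.1 are uniform over $\mathcal P$. Hence its bounds on the weights hold along the sequence with a common constant, and so do (A.2), (A.4), and (A.7).

By T2, the construction leading to (A.6) can be carried out with covers of the whole space $\Omega$ and with $j=0$. The resulting $e_k$ are summable and do not depend on the law. Therefore

$$
\zeta_t\le\sup_\omega|G(\omega)|=O_p\big((nt)^{-1/2}\big).
$$

By K2 and (A.2), it follows that $r_h$, $r_{h_m}$, and $\sup_\omega|\hat L_h(\omega)-M(\omega)|$ are all $O_p((nh)^{-1/2})$ on both sides. By (A.7) and the definition of $\hat V_p$, so are $\hat V_\pm-V_\pm$ and $\hat V_p-V_p$.

As in the proof of Theorem 3.1, $\hat\sigma_\pm^2-\sigma_\pm^2\to_p0$. Since $D$ is bounded away from zero and infinity on $\mathcal P$, we have $\hat D/D\to_p1$. The triangle inequality in $\mathbb R^2$, applied to the vector $(\hat V_+-\hat V_-,F_n)$, now gives

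$$
\sqrt{T_n}\ge\{1+o_p(1)\}\sqrt{nh\,\big(U_{pop}+F_{pop}^2/D\big)}-O_p(1).
$$

Under either (a) or (b), the right side diverges in probability. ∎
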